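# The Price of Convergence in the Softassign Algorithm for Gaussian Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of the softassign algorithm assumes a positive definite benefit matrix, which is obtained by adding a self-amplification term of strength $\gamma$. We determine how far $\gamma$ can be lowered, and what it costs, for quadratic assignment problems of size $N$ whose benefit matrix is drawn from the Gaussian orthogonal ensemble. Positive definiteness requires $\gamma\sim 2N$. At zero temperature, convergence from every starting permutation has a sharp threshold at $\sqrt{8N\log N}$. Below it there is an oscillation that survives at low positive temperature. Yet above a second sharp threshold, $\sqrt{4N\log N}$, almost every permutation is already a fixed point. We then consider all positive semidefinite quadratic reformulations of the problem, including those chosen with knowledge of the optimum. In each of them, from almost every starting permutation, the zero temperature algorithm alters at most $\sqrt N\log^5N$ assignments however long it runs, and attains a vanishing fraction of the optimal benefit. All results hold with probability tending to one.

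## 1 Introduction

Synchronous updating networks with symmetric weights have long been known to admit cycles of length two, and a positivity condition on the weights is the classical remedy (Goles and Olivos, 1980; Goles et al., 1985; Marcus and Westervelt, 1989). Rangarajan, Yuille and Mjolsness (1999) brought this remedy to the quadratic assignment problem (QAP). They showed that the softassign algorithm has a Lyapunov function when its benefit matrix is positive definite along the row and column constraints, which self-amplification can always arrange. The indefinite case has since been studied in graph matching (Tian et al., 2012) and in Gromov–Wasserstein transport, where examples of oscillation have prompted modified algorithms (Marks et al., 2026; Houry et al., 2026). Other work obtains convexity or concavity by adding terms that are constant on permutations (Bazaraa and Sherali, 1982; Zaslavskiy et al., 2009; Dym et al., 2017; Bernard et al., 2018).

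This literature supplies sufficient conditions and individual counterexamples. To our knowledge, it does not determine the self-amplification that a typical problem needs, and it gives no lower bound that applies to all reformulations. The closest results on random problems concern other algorithms. Bhamidi et al. (2017) found that typical local optima of the Gaussian submatrix problem fall short of the global optimum by a factor of $\sqrt2$, which reappears below. Du et al. (2023) located a threshold for online algorithms in random graph alignment.

Here we treat both questions for the Gaussian QAP. In Section 3.1 we find the thresholds for self-amplification and show that the algorithm freezes before it stops cycling. In Section 3.2 we show that every positive semidefinite reformulation is nearly frozen at zero temperature. Our results concern trajectories that start at or near permutations. We make no claim about the quality of annealing from a nearly uniform matrix.

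## 2 The Softassign Algorithm on the Gaussian QAP

We regard $N\times N$ matrices as vectors indexed by entries $e=(a,i)$, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the operator norm. A permutation matrix is identified with its set of nonzero entries.

Let $W$ be a symmetric $N^2\times N^2$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 elsewhere. This is the Gaussian orthogonal ensemble (GOE). The problem is to maximize the benefit

$$F(P)=\tfrac12\langle P,WP\rangle$$

over permutations $P$. A *formulation* is a pair $(C,A)$, with $C$ symmetric, such that

$$\tfrac12\langle P,CP\rangle-\langle A,P\rangle-F(P)$$

is constant on permutations. Self-amplification is the formulation $C=W+\gamma I$, $A=0$.

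At inverse temperature $\beta$, a softassign step replaces $M$ by the doubly stochastic matrix

$$M^+_{ai}=\exp\big[\beta\big((CM-A)_{ai}-\mu_a-\nu_i\big)\big].\tag{1}$$

We assume that the Lagrange parameters $\mu,\nu$ are found exactly. The zero temperature step is

$$P^+\in\arg\max_Q\ \langle CP-A,Q\rangle ,\tag{2}$$

where $Q$ ranges over permutations. We call $P$ *fixed* if it is itself a maximizer in (2). For every formulation and all permutations $P,Q$,

$$F(Q)-F(P)=\langle CP-A,Q-P\rangle+\tfrac12\langle Q-P,C(Q-P)\rangle.\tag{3}$$

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $\ell$, $s$ | $\log N$ and $\sqrt{N\log N}$ |
| $F^*$ | maximum of $F$ over permutations |
| $d(P,Q)$ | number of rows in which $P$ and $Q$ differ |
| $\mathcal T$ | matrices with zero row and column sums |
| whp | with probability tending to one as $N\to\infty$ |

We take $N$ large throughout. For fixed $X,Y$, the variable $\langle X,WY\rangle$ has variance $|X|^2|Y|^2+\langle X,Y\rangle^2$. For a fixed permutation $P$,

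$$WP\overset{d}{=}\sqrt N\,\xi+\zeta P,\tag{4}$$

where $\zeta$ and the entries of $\xi$ are independent standard Gaussians. Gaussian tail bounds and $N!=o(N^N)$ show that whp, for all permutations $P\ne Q$,

$$|F(P)|\le Ns,\qquad |\langle Q-P,W(Q-P)\rangle|<\sqrt8\,s\,|Q-P|^2.\tag{5}$$

Also $\max|W_{ef}|\le s$ whp.

The extreme eigenvalues of a GOE matrix of order $n$ are $\pm(2+o(1))\sqrt n$ whp (Anderson et al., 2010). Hence $\|W\|\le3N$ whp. The compression of $W$ to $\mathcal T$ is a GOE matrix of order $(N-1)^2$, so the hypothesis of Rangarajan et al. (1999) requires $\gamma\ge(2-o(1))N$.

The following lemma passes from zero to positive temperature. For $A=0$, say that $P$ *leads to $Q$ with margin* $\eta>0$ if

$$\langle CP,Q-Q'\rangle\ge\eta\, d(Q,Q')\quad\text{for every permutation }Q'.$$

**Lemma 1** Suppose that $P$ leads to $Q$ with margin $\eta$, that $\max|C_{ef}|\le N\eta/4$, and that $\beta\ge10\ell/\eta$. Then $\|M-P\|_1\le1/N$ implies $\|M^+-Q\|_1\le1/N$.

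**Proof:** Each entry of $C(M-P)$ has absolute value at most $\eta/4$, so the field $CM$ retains margin $\eta/2$. Relabel the columns so that $Q$ is the identity. The off-diagonal part of $M^+$ is a circulation, hence a sum of at most $N^2$ flows on simple directed cycles. By (1), the product of the entries of $M^+$ on a cycle of length $j$ is at most $e^{-\beta\eta j/2}$ times the product of the corresponding diagonal entries. The flow on that cycle is therefore at most $e^{-\beta\eta/2}\le N^{-5}$. Thus $\|M^+-Q\|_1\le2N^{-2}$. $\square$

Two questions now present themselves. (i) Can convergence be guaranteed with $\gamma$ so small that being fixed still says something about quality? (ii) Can a different positive semidefinite formulation do better?

## 3 Convergence and Freezing

### 3.1 Self-amplification

In this section $C=W+\gamma I$ and $A=0$. To find a cycle, we insert one into $W$ in a way that cannot be detected. This is the quiet planting method (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). We both shift the fields on the planted entries and suppress their fluctuations. The proof of the following lemma is in Appendix A.

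**Lemma 2** Fix an $r\times r$ matrix $S$ of one of the forms

$$S=(z),\quad 0<|z|<2;\qquad\qquad S=\begin{pmatrix}-y&x\\x&-y\end{pmatrix},\quad 0<y\le x,\quad x^2+y^2<4 .$$

Draw $(P_1,\dots,P_r)$ uniformly from the tuples of pairwise disjoint permutations, and let $\Omega$ be their union. Let $W^0$ be an independent GOE matrix. There is a random matrix $W^*$, whose law is at total variation distance $o(1)$ from that of $W$, such that

$$(W^*P_p)_e=\begin{cases}sS_{pq}+(W^0P_p)_e/\ell,& e\in P_q,\\ (W^0P_p)_e,&e\notin\Omega.\end{cases}\tag{6}$$

In particular, whp the fields in the first case are $(S_{pq}+o(1))s$ uniformly in $e$. For each $p$, those in the second case are independent with variance $N$.

**Theorem 1** Fix $0<\delta<1$. The following hold whp.

(i) For every $\gamma\ge\sqrt8\,s$, each step (2) that changes the permutation strictly increases $F$. Every zero temperature trajectory therefore becomes constant.

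(ii) There are disjoint permutations $P,Q$ that form a cycle of (2) for every $0\le\gamma\le(\sqrt8-\delta)s$. For these $\gamma$, if every step uses $\beta\ge40\ell/(\delta s)$, then each trajectory of (1) that starts with $\|M-P\|_1\le1/N$ alternates forever between the $1/N$-neighborhoods of $P$ and $Q$.

**Proof:** Part (i) is the classical energy argument. In (3) the first term is nonnegative by (2), and the second is positive by (5).

For (ii), apply Lemma 2 with $x=\sqrt2+\delta/2$ and $y=\sqrt2-\delta$, and write $(P,Q)=(P_1,P_2)$. We show that whp, for $W^*$ and all the stated $\gamma$, $P$ leads to $Q$ with margin $\delta s/4$.

Let $Q'$ have $u$ entries in $P$ and $j$ entries outside $\Omega$, so that $d(Q,Q')=j+u$. Call these $j$ entries the *outer part* of $Q'$, and let $J$ be their set of rows. We count the possible outer parts.

Let $\sigma(a)$ be the row whose $Q$-entry shares a column with the $P$-entry of row $a$. If row $a$ uses its $P$-entry in $Q'$, then row $\sigma(a)$ cannot use its $Q$-entry. The rows that use $P$-entries thus consist of whole cycles of $\sigma$, together with a possibly empty run $\sigma^{-1}(b),\dots,\sigma^{-u_b}(b)$ for each $b\in J$. The columns of the outer part are the $Q$-columns of the rows $\sigma^{-u_b}(b)$. Since $\sum_b u_b\le u$, the number of outer parts is at most

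$$\binom Nj\binom{j+u}{j}\,j!\le N^j2^{j+u}.$$

For $j\ge1$, the sum of $W^*P$ over a given outer part is a centered Gaussian of variance $jN$. For fixed $\alpha>0$, it exceeds

$$\big(\sqrt2\,j+\alpha(j+u)\big)s\tag{7}$$

with probability at most $N^{-j-\sqrt2\alpha(j+u)}$. Summing over outer parts, $j$ and $u$ shows that whp no outer part exceeds (7).

Take $\alpha=\delta/8$. Uniformly in $Q'$, (6) gives

$$\frac{\langle W^*P+\gamma P,\,Q-Q'\rangle}{s}\ge j\big(x-\sqrt2-\alpha-o(1)\big)+u\big(x+y-\gamma/s-\alpha-o(1)\big)\ge\frac\delta4(j+u).$$

By symmetry, $Q$ leads to $P$ with the same margin. By Lemma 2, such a pair exists whp for $W$ as well. Lemma 1 completes the proof. $\square$

At zero temperature, then, the self-amplification can be reduced by a factor of order $\sqrt{N/\log N}$, and no further. We next examine the fixed points in this range.

**Theorem 2** Fix $0<\delta<1$ and $g\ge0$. The following hold whp.

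(i) All but an $o(1)$ fraction of the permutations $P$ are fixed for every $\gamma\ge(2+\delta)s$. For these $P$ and $\gamma$, the neighborhood $\|M-P\|_1\le1/N$ is invariant under (1) whenever $\beta\ge80\ell/(\delta\gamma)$. For $\gamma\le(2-\delta)s$, only an $o(1)$ fraction of the permutations are fixed.

(ii) We have $F^*=(1+o(1))Ns$. For $\gamma=gs$, fixed permutations exist, and

$$\min_{P\text{ fixed}}\frac{F(P)}{F^*}=\max\Big\{\frac{\sqrt2-g}{2},\,-1\Big\}+o(1).$$

**Proof:** For (i), by Markov's inequality it suffices to prove each assertion whp for one given $P$. We use (4) and may assume $|\zeta|\le\ell$.

At most $N^j$ permutations $Q$ have $d(P,Q)=j$. For each of them, $\sqrt N\langle\xi,Q-P\rangle$ has variance $2jN$, so it exceeds $(2+\delta/2)js$ with probability at most $N^{-j(1+\delta/2)}$. Hence whp $P$ leads to itself with margin $\delta\gamma/8$ for all $\gamma\ge(2+\delta)s$, and Lemma 1 applies.

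Conversely, put $t=1-\delta/4$. Whp there are $N^{1-t^2/2+o(1)}$ rows whose $P$-entry has $\xi_e\le-t\sqrt\ell$. For each pair of these rows, the two entries created by exchanging their columns both have $\xi_e\ge t\sqrt\ell$ with probability $N^{-t^2+o(1)}$, independently over pairs. Since $2-2t^2>0$, some pair succeeds whp. That exchange increases the objective in (2) by at least $4ts-2\ell-2\gamma>0$.

For (ii), apply Lemma 2 with $r=1$. The planted permutation has benefit $(z/2+o(1))Ns$. Letting $z$ approach 2 and using (5) gives the value of $F^*$. The estimate (7) with $u=0$ shows that the planted permutation is fixed whp if $z+g>\sqrt2$. Letting $z$ decrease to $\max\{\sqrt2-g,-2\}$ proves existence and the upper bound on the minimum.

For the lower bound, fix a small $\varepsilon>0$. Given $P$, call $e\notin P$ *large* if $(WP)_e\ge(\sqrt2-\varepsilon)s$. These events are independent and have probability at least $N^{c-1}$, where $c=c(\varepsilon)>0$. The probability that, for some $P$, some square block of side $\lceil\varepsilon N\rceil$ contains no large entry is at most

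$$N!\,4^N\exp(-\varepsilon^2N^{1+c}/2)=o(1).$$

So for every $P$, a maximal matching of large entries covers at least $(1-\varepsilon)N$ rows. Complete it to a permutation $Q$ by a partial matching $X$.

For fixed $P$ and $X$ with at most $\varepsilon N$ entries, $\langle X,WP\rangle$ has variance at most $2\varepsilon N^2$. It is below $-4\sqrt\varepsilon Ns$ with probability at most $N^{-4N}$. There are at most $N!(N+1)^N$ such pairs, so whp this never happens. As $\varepsilon$ is arbitrary,

$$\max_Q\langle WP,Q\rangle\ge(\sqrt2-o(1))Ns\quad\text{for all }P.$$

If $P$ is fixed, the left side is at most $2F(P)+\gamma N$. Together with (5), this proves the bound. $\square$

Without self-amplification, every fixed permutation attains at least $1/\sqrt2-o(1)$ of the optimum. This guarantee disappears at $\gamma=\sqrt2\,s$. Almost all permutations become fixed at $2s$, and cycles persist until $\sqrt8\,s$. Taking $\delta=0.4$ in both theorems, we find that whp *every $\gamma\ge0$ either admits a limit cycle or makes almost every permutation fixed*.

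### 3.2 Arbitrary positive semidefinite formulations

Self-amplification is a one-parameter family. One may also add arbitrary multiples of $M_{ai}^2-M_{ai}$, and of products of two distinct entries in a common row or column. This gives on the order of $N^3$ parameters. They may depend on $W$, and they may be enormous in some directions so as to leave other directions nearly flat. The next theorem covers all such choices.

An *ascent sequence* is a sequence of permutations satisfying

$$\langle CP_t-A,\,P_{t+1}-P_t\rangle\ge0\quad\text{for all }t.$$

Trajectories of (2) are ascent sequences under any rule for ties. So are those of any method that solves the linear assignment problem in (2) only well enough to improve on its current permutation.

**Theorem 3** Whp the following holds simultaneously for all formulations $(C,A)$ with $C$ positive semidefinite on $\mathcal T$. For all but a $1/N$ fraction of the permutations $P_0$, every ascent sequence from $P_0$ changes at most $\sqrt N\log^5N$ distinct rows in its entire course, and satisfies

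$$\sup_tF(P_t)\le N\log^6N=N^{-1/2+o(1)}F^*.$$

The proof uses two bounds, derived in Appendices B and C. The first says that no such formulation has many flat directions. The second says that trajectories confined to few directions can dismantle only a small family of partial matchings. Put

$$\theta=s\ell,\qquad k=\lceil20N\theta\rceil,\qquad h=\lceil3k\ell^3\rceil=O(N^{3/2}\ell^{9/2}).$$

**Lemma 3** Whp, for every formulation that is positive semidefinite on $\mathcal T$, the compression of $C$ to $\mathcal T$ has fewer than $k$ eigenvalues in $[0,\theta]$.

The *vacated set* of a sequence $P_0,\dots,P_T$ consists of the entries of $P_0$ that are absent from at least one $P_t$. Write $\Delta_t=P_{t+1}-P_t$.

**Lemma 4** Let $U$ be a subspace of $\mathbb R^{N\times N}$ of dimension at most $k$, and let $1\le m\le N$. Consider all finite sequences of permutations, with any starting point, whose vacated set has size $m$ and which satisfy

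$$\sum_t\operatorname{dist}(\Delta_t,U)^2\le18m/\ell.\tag{8}$$

They have at most $(c_0h/m)^m$ different vacated sets, where $c_0$ is an absolute constant.

**Proof of Theorem 3:** Call $P_0$ *typical* if $\|WP_0\|_\infty\le3s$ and $F(P_0)\le N\ell$. A given permutation is atypical with probability $O(N^{-2})$, so whp at most a $1/(2N)$ fraction are atypical. Fix a $W$ for which this, (5) and Lemma 3 hold.

Given a formulation, let $U\subset\mathcal T$ be spanned by the eigenvectors with eigenvalues at most $\theta$. Positive semidefiniteness gives

$$\langle\Delta,C\Delta\rangle\ge\theta\operatorname{dist}(\Delta,U)^2\qquad(\Delta\in\mathcal T).$$

Consider a finite ascent sequence from a typical $P_0$, with a vacated set of size $m$. Then $d(P_0,P_T)\le m$. Applying (3) to the formulation $(W,0)$ and using (5), we get

$$F(P_T)-F(P_0)\le6sm+\sqrt8\,sm\le9sm.\tag{9}$$

Applying (3) to $(C,A)$ at each step, we get

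$$F(P_T)-F(P_0)\ge\frac\theta2\sum_t\operatorname{dist}(\Delta_t,U)^2.$$

Thus (8) holds, and $P_0$ contains one of the sets counted in Lemma 4.

A uniformly random permutation contains a given set of $m$ entries with probability at most $(N-m)!/N!\le(e/N)^m$. Put $m_0=\sqrt N\ell^5$. The fraction of permutations that contain a counted set of size greater than $m_0$ is at most

$$\sum_{m>m_0}\Big(\frac{ec_0h}{mN}\Big)^m\le\sum_{m>m_0}\big(O(\ell^{-1/2})\big)^m\le\frac1{2N}.$$

For every other typical $P_0$, each finite ascent sequence has $m\le m_0$. Finally, (9) gives $F(P_T)\le N\ell+9sm_0\le N\ell^6$. $\square$

An ascent sequence that makes strict improvements for as long as possible ends at a fixed permutation. At most $N^{m_0}$ permutations lie within distance $m_0$ of a given one. Consequently, whp every positive semidefinite formulation has at least $\tfrac12N!\exp(-\sqrt N\log^6N)$ fixed permutations.

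## 4 Discussion

A reformulation that preserves the benefit of every permutation need not preserve the ability of the algorithm to improve one. On the Gaussian QAP at zero temperature, positive semidefiniteness almost entirely removes that ability, however it is obtained. Within the self-amplification family, a better convergence proof cannot help, since the cycles of Theorem 1 outlast the freezing threshold of Theorem 2. This supports methods that secure convergence by averaging successive iterates, such as that of Marks et al. (2026), because averaging does not alter the fixed points.

Theorem 3 would be false for a start at the uniform matrix. Let $P^*$ be optimal, and add $\frac12\sum_ew_e(M_e^2-M_e)$ to the benefit, with $w_e=3N$ on $P^*$ and $w_e$ equal to a sufficiently large constant elsewhere. This formulation is positive semidefinite whp, and one zero temperature step from the uniform matrix returns $P^*$. A lower bound for annealing must therefore restrict how the formulation is chosen, and we have not proved one.

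We also leave open the least possible number of changed rows in Theorem 3, and the corresponding thresholds for the Kronecker product benefit matrices of graph matching.

## A The planted distribution

We prove Lemma 2. Give symmetric matrices the inner product $\langle X,Y\rangle_*=\frac12\operatorname{tr}XY$, under which $W$ is a standard Gaussian vector. Let $V$ be the span of the matrices $vP_p^\top+P_pv^\top$ with $v$ supported on $\Omega$, and let $\Pi$ be the orthogonal projection onto $V$. Then $\dim V\le4N$. Set

$$\tau=1/\ell,\qquad B=\frac sN\sum_{p,q}S_{pq}P_pP_q^\top\in V,\qquad W^*=B+\tau\Pi W^0+(I-\Pi)W^0.$$

For $e\in\Omega$, the functional $X\mapsto(XP_p)_e$ is represented by an element of $V$. All elements of $V$ are supported on $\Omega\times\Omega$. These two facts give (6).

Given the tuple, the likelihood ratio of $W^*$ with respect to $W$ is

$$L=\tau^{-\dim V}\exp\Big(\tfrac12|\Pi W|_*^2-\tfrac1{2\tau^2}|\Pi W-B|_*^2\Big).$$

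Let primes refer to an independent tuple. By the Cauchy–Schwarz inequality, it suffices to show that the average of $\mathbb E_W[LL']$ over the two tuples is at most $1+o(1)$.

Put $\Omega_0=\Omega\cap\Omega'$. At least a third of all pairs of permutations are disjoint, so

$$\Pr(|\Omega_0|=j)\le3\binom{2N}j2^j(e/N)^j\le3(4e)^j/j!.\tag{10}$$

**Overlaps $j\le N/10$.** Given the entries of $W$ in $\Omega_0\times\Omega_0$, the variables $L$ and $L'$ are independent. Hence $\mathbb E[LL']=\mathbb E[\bar L\bar L']$, where bars denote conditional expectations. Here $\bar L$ is the likelihood ratio of a Gaussian whose mean $B_0$ is the restriction of $B$. Its covariance is $I-K$, where $K$ is the compression of $(1-\tau^2)\Pi$.

Let $\Lambda=\sum_pP_pP_p^\top/N$. For $X$ supported on $\Omega_0\times\Omega_0$, we have $\Pi X=X\Lambda+\Lambda X-\Lambda X\Lambda$. In Frobenius norm,

$$\|\Pi X\|_F^2\le\frac2N\sum_p|XP_p|^2\le\frac{2j}N\|X\|_F^2.$$

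Moreover, $\Pi X$ depends only on the vectors $XP_p$, which are supported on $\Omega_0$. So $K$ has rank at most $2j$ and norm at most $2j/N$. Also $|B_0|_*^2\le2j^2\ell/N$.

In one dimension, the likelihood ratio of a Gaussian with mean $a$ and variance $1-\kappa$ has second moment $(1-\kappa^2)^{-1/2}e^{a^2/(1+\kappa)}$. Diagonalizing $K$ and using Cauchy–Schwarz gives

$$\mathbb E[LL']\le\exp(8j^3/N^2+2j^2\ell/N)\le\exp(3j^2\ell/N).$$

For $j<\sqrt N$ this bound is at most $2^j$, and it tends to 1 for each fixed $j$. By (10), these overlaps contribute at most $1+o(1)$. The overlaps $\sqrt N\le j\le N/10$ contribute at most $\sum_j3(4e^2N^{-1/5})^j=o(1)$.

**Overlaps $j>N/10$.** Put $b=|B|_*$, $\omega=j/(rN)$ and $\rho=\langle B,B'\rangle_*/b^2$. The hypotheses on $S$ give $b^2=2(1-c)rN\ell$ for a constant $c>0$.

We claim that $\rho\le\omega^2$. For $r=1$ this is an equality. For $r=2$, let $O_{pq}=\langle P_p,P'_q\rangle/N$, so that $\rho=\operatorname{tr}(SOSO^\top)/\operatorname{tr}S^2$. Dropping the nonpositive terms in $xy$ and using $y\le x$,

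$$\begin{aligned}\operatorname{tr}(SOSO^\top)&\le y^2\sum_{p,q}O_{pq}^2+2x^2(O_{11}O_{22}+O_{12}O_{21})\\&\le\frac{x^2+y^2}2\big[(O_{11}+O_{22})^2+(O_{12}+O_{21})^2\big]\le\omega^2\operatorname{tr}S^2.\end{aligned}$$

Let $t=\langle W,B\rangle_*/b$. The components of $\Pi W$ orthogonal to $B$ contribute nonpositively to the exponent of $L$. Completing the square in $t-b$ then gives, for $0\le\lambda\le b$,

$$L\le\tau^{-4N}\exp\big(b^2/2+\lambda(t-b)+\tau^2b^2\big).$$

Choose $\lambda=b/(1+\omega^2)$ for both $L$ and $L'$. Since $\omega/(1+\omega^2)\le1/2$,

$$\mathbb E[LL']\le\exp\Big(\frac{b^2\omega^2}{1+\omega^2}+o(N\ell)\Big)\le\exp\big((1-c)j\ell+o(N\ell)\big).$$

In this range, the bound (10) is $\exp(-j\ell+o(N\ell))$. These overlaps therefore contribute $o(1)$. $\square$

## B A bound on the number of small eigenvalues

We prove Lemma 3. It is a quantitative form of the rigidity of generic matrices (Valiant, 1977), and it rests on eigenvalue repulsion. For related estimates on a single random matrix, see Nguyen (2018). We use the following bound of Warren (1968), in the form that allows zero signs (Pollack and Roy, 1993): $v\ge d$ real polynomials of degree at most $D$ in $d$ variables take at most $(8eDv/d)^d$ sign patterns in $\{-,0,+\}^v$.

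**The space of formulations.** Let $Z=C-W$. Let $\Delta,\Delta'$ be the differences produced by two exchanges on disjoint rows and disjoint columns. For a suitable $P$, all of $P$, $P+\Delta$, $P+\Delta'$ and $P+\Delta+\Delta'$ are permutations. Taking the mixed second difference gives $\langle\Delta,Z\Delta'\rangle=0$.

With its two row indices grouped together, and likewise its two column indices, $Z$ is thus orthogonal to $\mathcal D\otimes\mathcal D$. Here $\mathcal D$ is spanned by the matrices $(\mathbf e_a-\mathbf e_b)(\mathbf e_c-\mathbf e_d)^\top$ with $a,b,c,d$ distinct. Those with $b=1$ and $d=2$ are linearly independent, so $\dim\mathcal D\ge(N-2)(N-3)$. Hence $Z$ lies in a deterministic linear space of dimension at most $10N^3$.

From now on, all matrices are compressed to $\mathcal T$, and $\mathcal L$ denotes the compressed space of symmetric $Z$. We work on the event $\|W\|\le3N$. There, $W+Z\succeq0$ implies $Z\succeq-3NI$.

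**A finite net.** The set $\mathcal Z=\{Z\in\mathcal L:Z\succeq-3NI\}$ is unbounded, but its resolvents $R_Z=(Z+4NI)^{-1}$ have norm at most $1/N$. Their entries are ratios of polynomials of degree at most $N^2$, with a common positive denominator. The cell containing $R_Z$ in a grid of mesh $N^{-5}$ is therefore determined by the signs of $O(N^8)$ such polynomials. By the sign pattern bound, only $\exp(O(N^3\ell))$ cells are met. Choosing one representative from each gives a deterministic net such that every $Z\in\mathcal Z$ has a net point $Z'$ with $\|R_Z-R_{Z'}\|\le N^{-3}$.

Put $Y=W+3NI$, $G=(W+Z+7NI)^{-1}$ and $G'=(W+Z'+7NI)^{-1}$. We have $0\preceq Y\preceq6NI$ and $\|G\|,\|G'\|\le1/N$. The identity

$$G-G'=(I-GY)(R_Z-R_{Z'})(I-YG')$$

gives $\|G-G'\|\le49N^{-3}$. By Weyl's inequality, if the lowest $k$ eigenvalues of $W+Z$ lie in $[0,\theta]$, then those of $W+Z'$ lie in $[-1,\theta+1]$.

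**One net point.** Fix $Z'$, and let $\lambda_1<\lambda_2<\cdots$ be the almost surely distinct eigenvalues of $W+Z'$. Let $\mathcal E$ be the event that $\|W\|\le3N$ and $\lambda_k-\lambda_1\le2\theta$.

Transform $W+Z'$ by keeping its eigenvectors and replacing $\lambda_j$ with $2\lambda_j-\lambda_k$ for $j<k$. This map is injective. Lebesgue measure on symmetric matrices is proportional to $\prod_{i<j}(\lambda_j-\lambda_i)\,d\lambda$ times Haar measure on the eigenvectors. The map doubles all gaps among the lowest $k$ eigenvalues, shrinks no gap, and expands $d\lambda$. It therefore expands volume by a factor of at least $2^{k(k-1)/2}$.

On $\mathcal E$, the map changes $W$ by a matrix of rank less than $k$ and norm at most $2\theta$. Since $\theta\le N$, it increases $\operatorname{tr}W^2$ by at most $16Nk\theta$. The GOE density is proportional to $\exp(-\operatorname{tr}W^2/4)$, and the image of $\mathcal E$ has probability at most one. Thus

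$$\Pr(\mathcal E)\le2^{-k(k-1)/2}e^{4Nk\theta}\le e^{-k^2/10}.$$

Since $k^2\ge400N^3\ell^3$, a union bound over the net completes the proof. $\square$

## C A bound on the number of vacated sets

We prove Lemma 4 by describing the vacated set $R$ to a decoder who knows only $U$ and $m$. The scheme follows the fingerprint method of Kleitman and Winston (1982). It uses Maurey's sampling argument (Pisier, 1981) and the determinant potential for ridge leverage scores (Cohen et al., 2016).

Let $u_e$ be the rows of a matrix whose columns form an orthonormal basis of $U$. For a set $E$ of entries, define

$$\Gamma=N^{-2}I+\sum_{e\in E}u_eu_e^\top,\qquad H_{ef}=u_e^\top\Gamma^{-1}u_f\quad(e,f\in E).$$

Then $0\preceq H\preceq I$, so column $e$ of $H$ has squared norm at most $H_{ee}$. If $x$ is the restriction of $\Delta_t$ to $E$, then

$$\begin{aligned}|x-Hx|^2\le\langle x,(I-H)x\rangle&=\min_w\Big\{\sum_{e\in E}(x_e-u_e^\top w)^2+N^{-2}|w|^2\Big\}\\&\le\operatorname{dist}(\Delta_t,U)^2+2/N.\end{aligned}\tag{11}$$

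For the last step, take $w$ to represent the projection of $\Delta_t$ onto $U$, and use $|\Delta_t|^2\le2N$.

The decoder maintains a known set $K\subset R$, initially empty, and a live set $E$, initially all entries. When an entry joins $K$, its whole row and column leave $E$. Since $R$ is a partial matching, the rules below keep $R\setminus K\subset E$. Put $p=1/\ell$. Until $|K|=m$, the decoder performs one of two operations.

**Queries.** If some live entry has $H_{ee}>p^2$, the decoder takes the first such entry in a fixed order and is told whether it belongs to $R$. The entry leaves $E$, and joins $K$ if the answer is yes.

Removing this entry multiplies $\det\Gamma$ by $1-H_{ee}<e^{-p^2}$. The determinant never increases, and in total it can fall by a factor of at most $(1+N^2)^k$. So there are at most $h$ queries, and at most $m$ answers are yes. After padding with negative answers, there are at most $(eh/m)^m$ answer strings.

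**Messages.** Otherwise $H_{ee}\le p^2$ on $E$. The encoder finds the first $t$ for which $P_{t+1}$ misses an entry of $R\setminus K$. Let $X=(R\setminus K)\setminus P_{t+1}$, let $j\ge1$ be its size, and let $x$ be the restriction of $\Delta_t$ to $E$.

In every row not met by $K$, the permutation $P_t$ agrees with $P_0$. Hence $x$ equals $-1$ exactly on $X$, equals $+1$ on at most $j$ entries, and vanishes elsewhere.

Form $\tilde x$ by retaining each nonzero entry of $x$ independently with probability $p$, and put $y=H\tilde x/p$. The expected number of retained entries is at most $2jp$, and

$$\mathbb E|y-Hx|^2\le p^{-1}\sum_{e:\,x_e\neq0}H_{ee}\le2jp.$$

Fix an outcome in which the number of retained entries plus $|y-Hx|^2$ is at most $4jp$.

The set $\hat X=\{e:y_e<-1/2\}$ differs from $X$ in at most $4|y-x|^2$ entries. The message lists the signed entries of $\tilde x$ and the corrections to $\hat X$. By (11), it contains at most

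$$32jp+8\operatorname{dist}(\Delta_t,U)^2+16/N$$

items. It is nonempty, since an empty sample gives $\hat X=\emptyset\ne X$. The decoder recovers $X$ and adds it to $K$.

**The count.** No index $t$ is used twice, and the sizes $j$ sum to at most $m$. By (8), all messages together contain at most $200m/\ell$ items. An item consists of an entry, one of three types (plus, minus or correction), and a flag marking the end of a message. There are therefore at most

$$(6N^2+1)^{200m/\ell}=e^{O(m)}$$

message strings. The answer string and the message string determine $R$, so there are at most $e^{O(m)}(eh/m)^m$ possible vacated sets. $\square$

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In *Proc. FOCS*.

Anderson, G. W., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bazaraa, M. S. and Sherali, H. D. (1982). On the use of exact and heuristic cutting plane methods for the quadratic assignment problem. *J. Oper. Res. Soc.*, 33.

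Bernard, F., Theobalt, C., and Moeller, M. (2018). DS*: Tighter lifting-free convex relaxations for quadratic matching problems. In *Proc. CVPR*.

Bhamidi, S., Dey, P. S., and Nobel, A. B. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probab. Theory Related Fields*, 168.

Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. In *Proc. APPROX/RANDOM*.

Du, H., Gong, S., and Huang, R. (2023). The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590.

Dym, N., Maron, H., and Lipman, Y. (2017). DS++: A flexible, scalable and provably tight relaxation for matching problems. *ACM Trans. Graphics*, 36(6).

Goles, E., Fogelman-Soulie, F., and Pellegrin, D. (1985). Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.*, 12.

Goles, E. and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. *Discrete Math.*, 30.

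Houry, G., Genans, F., Feydy, J., and Vialard, F.-X. (2026). A unified dual method for matching problems. arXiv:2609.39339.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, 41.

Krzakala, F. and Zdeborová, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 102.

Marcus, C. M. and Westervelt, R. M. (1989). Dynamics of iterated-map neural networks. *Phys. Rev. A*, 40.

Marks, J., Rioux, G., and Passeggeri, R. (2026). Averaged mirror descent and dual gradient methods: Convergent algorithms for entropic Gromov-Wasserstein problems. arXiv:2609.31848.

Nguyen, H. H. (2018). Random matrices: Overcrowding estimates for the spectrum. *J. Funct. Anal.*, 275.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316.

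Rangarajan, A., Yuille, A., and Mjolsness, E. (1999). Convergence properties of the softassign quadratic assignment algorithm. *Neural Computation*, 11(6).

Tian, Y., Yan, J., Zhang, H., Zhang, Y., Yang, X., and Zha, H. (2012). On the convergence of graph matching: Graduated assignment revisited. In *Proc. ECCV*.

Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. In *Proc. MFCS*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

Zaslavskiy, M., Bach, F., and Vert, J.-P. (2009). A path following algorithm for the graph matching problem. *IEEE Trans. Patt. Anal. Mach. Intell.*, 31(12).
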